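\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\re}{\operatorname{Re}}


\begin{document}

\title[Bilinear feedback under weak observability]{Bilinear feedback under weak observability: counterexamples and a short proof of corrected decay estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ammari and Ouzahra (arXiv:1906.11952) state four decay rates for the system $y'=Ay+p(t)By$, closed by the quadratic or the normalized feedback, under weak observability inequalities. We show that none of the four holds in the stated generality, and we give a short proof of corrected statements. These concern solutions that are bounded in $D(A)$, as is every solution starting in $D(A)$ when $B$ is self-adjoint and nonnegative. For such solutions the original polynomial rate for the quadratic feedback holds unchanged, while the other three rates must be weakened. The two polynomial exponents obtained are optimal. The proof uses observability on a single time window and needs no recurrence.
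\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

When a process is steered through one of its coefficients, such as a damping or a reaction rate, the control multiplies the state and the model is bilinear (see \cite{Mo}). We consider the system
\begin{equation}\label{sys}
y'(t)=Ay(t)+p(t)By(t),\qquad y(0)=y_0,
\end{equation}
in a real or complex Hilbert space $H$, whose inner product is linear in the first argument. Throughout, $A$ is the generator of a contraction semigroup $S(t)$, $B$ is a bounded operator, and $p$ is a scalar control. The energy $E(t):=\|y(t)\|^2$ is nonincreasing under the quadratic ($r=0$) and the normalized ($r=2$) feedback
$$
p_r(t)=-\frac{\langle y(t),By(t)\rangle}{\|y(t)\|^r}\qquad(p_r(t)=0\ \text{ if }y(t)=0).
$$
Its rate of decay depends on lower bounds, for some $T>0$, on
$$
\cO(z):=\int_0^T|\langle BS(\tau)z,S(\tau)z\rangle|\,d\tau .
$$

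Weak stabilization by $p_0$ goes back to \cite{BS}. If $\cO(z)\ge\delta\|z\|^2$, then $E(t)=O(1/t)$ under $p_0$ \cite{Be,O08}, and $E$ decays exponentially under $p_2$ \cite{O11}. Other values of $r$ are treated in \cite{OTB}. Weaker observability inequalities were used for linear feedback in \cite{AT} and for nonlinear damping in \cite{ABE,PS}. For \eqref{sys} they were considered by Ammari and Ouzahra \cite{AO}, in the forms \eqref{obs1} and \eqref{obs2} below, which involve an exponent $\theta\in(0,1)$ and an increasing function $\cH$.

The main result of \cite{AO} consists of its Theorems 2.1 and 2.2. (We refer throughout to the arXiv text, and make no claim about the journal version.) They assert the third column of the following table for every bounded $B$ and every $y_0\in D(A)$. Here $\mathcal K(x)=x\cH(x)$, and in the last row $\cH(x)^2/x$ is assumed to increase on $(0,1)$.

\begin{center}\small
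\renewcommand{\arraystretch}{1.4}
\begin{tabular}{clll}
 & setting & stated in \cite{AO} & proved here, under \eqref{R}\\ \hline
(a) & $p_0$, \eqref{obs1} & $E=O(t^{-\theta/(2-\theta)})$ & the same\\
(b) & $p_0$, \eqref{obs2} & $E=O(\mathcal K^{-1}(1/t))$ & $E\,\cH(E/R^2)^2=O(1/t)$\\
(c) & $p_2$, \eqref{obs1} & $E\le Ct^{-\theta/(1-\theta)}\|y_0\|_{D(A)}^2$ & $E\le CR^2t^{-\theta/(2-2\theta)}$\\
(d) & $p_2$, \eqref{obs2} & $E\le C\cH^{-1}(1/t)\|y_0\|_{D(A)}^2$ & $\cH(E/R^2)\le Ct^{-1/2}$
\end{tabular}
\end{center}

\emph{We do not prove (a)--(d) as stated, because each of them is false.} Assertions (b), (c) and (d) fail for a skew-adjoint $A$ and a nonnegative $B$ (Proposition \ref{sharp}). Assertion (a) fails for a non-self-adjoint $B$ (Proposition \ref{counter}). What we prove is the last column, where \eqref{R} says that the solution is bounded by $R$ in a norm equivalent to that of $D(A)$. Such a bound is also used in \cite{AO}. We establish it, for both feedbacks, when $B=B^*\ge0$, which is the case in all three applications of \cite{AO}.

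The argument of \cite{AO} applies observability on every interval $[kT,(k+1)T]$. It derives four nonlinear recurrences, two of them through auxiliary sequences, and solves them by a discrete lemma of \cite{AT}. The recent treatments of exact observability in \cite[Theorem 4.5]{O26} and of a class of monotone dampings in \cite[Theorem 2.1]{PS} rest on the same lemma. We need neither the lemma nor the recurrences. For $p_0$ the idea is that the energy inequality alone gives
$$
\int_0^t|\nu|^2\le\frac1{2E(t)},\qquad \nu:=\frac{\langle y,By\rangle}{\|y\|^2}.
$$
If $E(t)$ is not small, then $\nu$ is small on some window of length $T$, and this contradicts observability on that window.

Two ingredients are classical, and are proved again below. One is the comparison of the controlled and the free solution by Duhamel's formula (see \cite{Ha} for linear damping, and \cite{O08,OTB} for \eqref{sys}). The other is the monotonicity of $\|y'\|$ under a monotone damping (see for instance \cite{PS}), which is the case $r=0$ of Lemma \ref{graph}.

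Section 2 contains the corrected theorems, followed by the counterexamples, on which their proofs do not depend. Section 3 returns to the wave and Schr\"odinger equations.

\section{Stabilization results and decay estimates}

As in \cite{AO}, fix $\theta\in(0,1)$ and Banach spaces $K,L$ with the following properties:
\begin{itemize}
\item $D(A)\subset K\subset H\subset L$;
\item on $D(A)$ the norm of $K$ is equivalent to the graph norm, so that $\|z\|_K^2\ge c_K\|z\|^2$ there for some $c_K>0$;
\item $[K,L]_\theta=H$, and
\begin{equation}\label{interp}
\|z\|\le\|z\|_L^\theta\|z\|_K^{1-\theta},\qquad z\in D(A).
\end{equation}
\end{itemize}
Let $\cH:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing. The two weak observability inequalities are, for some $\delta,T>0$ and all $z\in D(A)\setminus\{0\}$,
\begin{align}
\cO(z)&\ge\delta\|z\|_L^2,\label{obs1}\\
\cO(z)&\ge\delta\|z\|_K^2\,\cH\bigl(\|z\|^2/\|z\|_K^2\bigr).\label{obs2}
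\end{align}
Put $\alpha=(1-\theta)/\theta$. If $\|z\|_K\le R$ and $x=\|z\|^2/R^2$, the properties of $K$ and $L$ give
\begin{equation}\label{low}
\frac{\cO(z)}{\|z\|^2}\ge
\begin{cases}
\delta x^\alpha&\text{under \eqref{obs1}},\\
\delta c_K\cH(x)&\text{under \eqref{obs2}}.
\end{cases}
\end{equation}
The boundedness condition on a solution is that, for some $R>0$,
\begin{equation}\label{R}
\|y_0\|\le R\quad\text{and}\quad\|y(t)\|_K\le R\ \text{ for all }t\ge0.
\end{equation}

\subsection{Preliminary}

We use two textbook facts.
\begin{itemize}
\item If $F:H\to H$ is Lipschitz on bounded sets, then $y'=Ay+F(y)$, $y(0)=y_0$, has a unique maximal mild solution. It depends continuously on $y_0$, and it is global if it is bounded. If $y_0\in D(A)$ and $F$ is $C^1$ over $\mathbb R$, then $y$ is a classical solution and $w=y'$ is a mild solution of $w'=Aw+(F(y))'$. See \cite[Section 6.1]{Pa}, in particular Theorems 1.4 and 1.5 and their proofs.
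\item A mild solution of $w'=Aw+g$, with $g$ continuous, satisfies
\begin{equation}\label{mild}
\|w(t)\|^2\le\|w(0)\|^2+2\int_0^t\re\langle g,w\rangle .
\end{equation}
This holds for classical solutions because $A$ is dissipative, and in general by density.
\end{itemize}

From now on $r\in\{0,2\}$, $y_0\in D(A)$, and $y$ solves \eqref{sys} with $p=p_r$. The nonlinearity is Lipschitz on bounded sets and smooth away from $0$. Cutting it off near $0$, we see that $y$ is classical as long as it is nonzero. With $\sigma=1-r/2$ we then have $p=-E^\sigma\nu$ and
\begin{equation}\label{energy}
E'\le2\re\bigl(p\langle By,y\rangle\bigr)=-2|\nu|^2E^{1+\sigma}.
\end{equation}
If $y$ reaches $0$, it stays there. So $y$ is global and $E$ is nonincreasing. The decay estimates are trivial once $y$ vanishes, and in the proofs we consider only times with $y(t)\ne0$.

The first lemma yields all four estimates. It holds for every bounded $B$.

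\begin{lem}\label{window}
Let $t\ge T$ with $y(t)\neq0$, and let $\beta\ge0$ with $\gamma:=\beta+\sigma>0$. There is $s\in[0,t]$ such that $z=y(s)$ satisfies
\begin{equation}\label{key}
\left(\frac{\cO(z)}{\|z\|^2}\right)^2\le\frac{M^2}{\gamma t}\,\frac{E(s)^\beta}{E(t)^\gamma},
\qquad M:=T+2T^2\|B\|^2\|y_0\|^{2\sigma}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{energy}, $(E^{-\gamma})'\ge2\gamma|\nu|^2E^{-\beta}$, so $\int_0^t|\nu|^2E^{-\beta}\le E(t)^{-\gamma}/(2\gamma)$. The interval $[0,t]$ contains at least $t/(2T)$ nonoverlapping windows of length $T$. Let $I=[s,s+T]$ be the one that contributes least to this integral. Since $E\le E(s)$ on $I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
\Bigl(\int_I|\nu|\Bigr)^2\le TE(s)^\beta\int_I|\nu|^2E^{-\beta}\le\frac{T^2}{\gamma t}\,\frac{E(s)^\beta}{E(t)^\gamma}.
\end{equation}
For $0\le\tau\le T$, the vectors $S(\tau)z$ and $y(s+\tau)$ have norm at most $\|z\|$. By Duhamel's formula they differ by at most $\|B\|\|z\|\int_I|p|$. Hence
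$$
\frac{|\langle BS(\tau)z,S(\tau)z\rangle|}{\|z\|^2}\le|\nu(s+\tau)|+2\|B\|^2\|y_0\|^{2\sigma}\int_I|\nu| .
$$
Integrate in $\tau$ and use \eqref{small}.
\end{proof}

The second lemma supplies \eqref{R}.

\begin{lem}\label{graph}
If $B=B^*\ge0$, then $\|Ay(t)\|\le\|Ay_0\|+6\|B\|^2\|y_0\|^{3-r}$ for all $t\ge0$.
\end{lem}

\begin{proof}
Apply \eqref{mild} to $w=y'$ and $g=pBw+p'By$. Put $m=\re\langle By,w\rangle$. Since $p\le0$ and $B\ge0$, we have $\re\langle g,w\rangle\le p'm$.

If $r=0$, then $p'=-2m$, so $\|w(t)\|\le\|w(0)\|$. If $r=2$, then
$$
p'm=-\frac{2m^2}{\|y\|^2}+\frac{2\nu m}{\|y\|}\,\|y\|'\le2\|B\|^2\|w\|\,\bigl(-\|y\|'\bigr),
$$
because $\|y\|'\le0$. So $W=\max_{[0,t]}\|w\|$ satisfies $W^2\le\|w(0)\|^2+4\|B\|^2\|y_0\|W$, and thus $W\le\|w(0)\|+4\|B\|^2\|y_0\|$. In both cases we conclude from $\|w-Ay\|\le\|B\|^2\|y_0\|^{3-r}$, used at times $0$ and $t$.
\end{proof}

\subsection{The case of quadratic control}

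The following result replaces \cite[Theorem 2.1]{AO}.

\begin{thm}\label{quad}
Let $y$ solve \eqref{sys} with $p=p_0$ and $y_0\in D(A)$. Assume \eqref{R}, which holds for some $R$ whenever $B=B^*\ge0$.
\begin{enumerate}
\item Under \eqref{obs1}, $\ \|y(t)\|^2=O\bigl(t^{-\frac{\theta}{2-\theta}}\bigr)$ as $t\to+\infty$.
\item Under \eqref{obs2}, $\ \|y(t)\|^2\,\cH\bigl(\|y(t)\|^2/R^2\bigr)^2=O(1/t)$ as $t\to+\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
The claim about $B=B^*\ge0$ is Lemma \ref{graph}. Take $\beta=0$, so $\gamma=1$, in Lemma \ref{window}. Since $\|z\|^2\ge E(t)$, the bounds \eqref{low} and \eqref{key} give for $t\ge T$, respectively,
$$
E(t)^{1+2\alpha}\le\frac{M^2R^{4\alpha}}{\delta^2t}
\qquad\text{and}\qquad
E(t)\,\cH\bigl(E(t)/R^2\bigr)^2\le\frac{M^2}{\delta^2c_K^2t}.
$$
Finally, $1+2\alpha=(2-\theta)/\theta$.
\end{proof}

\subsection{The case of normalized control}

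The following result replaces \cite[Theorem 2.2]{AO}. Its constants $C$ and $C_*$ do not depend on $y_0$ or $R$.

\begin{thm}\label{norm}
Let $y$ solve \eqref{sys} with $p=p_2$ and $y_0\in D(A)\setminus\{0\}$. Assume \eqref{R}, which holds with $R=C_*\|y_0\|_{D(A)}$ whenever $B=B^*\ge0$.
\begin{enumerate}
\item Under \eqref{obs1}, $\ \|y(t)\|^2\le CR^2\,t^{-\frac{\theta}{2(1-\theta)}}$ for all $t>0$.
\item Under \eqref{obs2}, if $\cH(x)^2/x$ is nondecreasing on $(0,1)$, then
$$
\cH\bigl(\|y(t)\|^2/R^2\bigr)\le C/\sqrt t\quad\text{for all }t>0 .
$$
\end{enumerate}
\end{thm}

\begin{proof}
Again the claim about $B=B^*\ge0$ is Lemma \ref{graph}. Put $x_t=E(t)/R^2\le1$. For $t\le T$ it suffices to take $C$ large. For $t\ge T$ apply Lemma \ref{window}, where now $\gamma=\beta$ and $M$ does not depend on $y_0$. With $x=\|z\|^2/R^2\in[x_t,1]$, it reads
$$
\left(\frac{\cO(z)}{\|z\|^2}\right)^2\le\frac{M^2}{\beta t}\left(\frac{x}{x_t}\right)^\beta .
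$$
Insert \eqref{low}, with $\beta=2\alpha$ for the first assertion and $\beta=1$ for the second. We obtain, respectively,
$$
x_t^{2\alpha}\le\frac{M^2}{2\alpha\delta^2t}
\qquad\text{and}\qquad
\cH(x_t)^2\le x_t\,\frac{\cH(x)^2}{x}\le\frac{M^2}{\delta^2c_K^2t},
$$
which are the two estimates.
\end{proof}

\begin{rem}\rm
These are the rates that the recurrences of \cite{AO} actually give. In (b) and (d), the auxiliary sequence shown there to be $O(1/k)$ contains $\cH^2$, and the square is lost in the last line. In (c), the recurrence $s_k-s_{k+1}\ge Cs_{k+1}^{2/\theta-1}$ leads to the exponent $\theta/(2-2\theta)$. The bounds (15) and (22) of \cite{AO}, which correspond to \eqref{R}, rest on the inequality $\|y'(t)\|\le\|y'(0)\|$. That inequality is valid for a dissipative nonlinearity, but boundedness of $B$ does not imply it.
\end{rem}

\subsection{Further results: optimality and counterexamples}

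In both examples $H$ is complex, $K=D(A)$ with $\|z\|_K=\|Az\|$, and $K,H,L$ are weighted $L^2$ spaces. The identity $[K,L]_\theta=H$ is the rule $[L^2(\omega_0),L^2(\omega_1)]_\theta=L^2(\omega_0^{1-\theta}\omega_1^\theta)$ (see \cite{Tr}), and \eqref{interp} is H\"older's inequality.

\begin{prop}\label{sharp}
For each $\theta\in(0,1)$ there are a skew-adjoint $A$ and a bounded $B=B^*\ge0$ satisfying \eqref{obs1}, and \eqref{obs2} with $\cH(x)=x^{1/\theta}$, for which the exponents in Theorems \ref{quad}(1) and \ref{norm}(1) cannot be increased. Hence assertion {\rm(c)} fails for every $\theta$, and {\rm(b)} and {\rm(d)} fail for this $\cH$ when $\theta<1/2$.
\end{prop}

\begin{proof}
On $H=L^2(0,1)$, let $A$ and $B$ be multiplication by $i\xi^{-1/(2\alpha)}$ and by $\xi$, and let $\|z\|_L^2=\langle Bz,z\rangle$. For $T=1$ we have $\cO(z)=\|z\|_L^2$. This gives \eqref{obs1}, and \eqref{obs2} follows by \eqref{interp}.

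For $k>1/\alpha$, the function $y_0(\xi)=\xi^{(k-1)/2}$ lies in $D(A)$. With $\tau(t)=-\int_0^tp\ge0$ we have $|y(t,\xi)|=e^{-\tau(t)\xi}y_0(\xi)$. Therefore
$$
E=\int_0^1\xi^{k-1}e^{-2\tau\xi}\,d\xi\asymp(1+\tau)^{-k},\qquad\langle By,y\rangle\asymp(1+\tau)^{-k-1}.
$$
Under $p_0$ this gives $\tau'\asymp(1+\tau)^{-k-1}$, so $E\asymp(1+t)^{-k/(k+2)}$. Under $p_2$ it gives $\tau'\asymp(1+\tau)^{-1}$, so $E\asymp(1+t)^{-k/2}$. As $k\downarrow1/\alpha$, these exponents tend to $\frac\theta{2-\theta}$ and $\frac\theta{2-2\theta}$.

The exponents asserted in (b), (c) and (d) are $\frac\theta{1+\theta}$, $\frac\theta{1-\theta}$ and $\theta$. Each exceeds the relevant limit in the stated range of $\theta$.
\end{proof}

\begin{rem}\rm
For $\cH(x)=x^{1/\theta}$, inequality \eqref{obs2} directly implies the first line of \eqref{low}, and hence the first estimates of both theorems. So, for this $\cH$ and $B=B^*\ge0$, assertions (b) and (d) are valid when $\theta\ge1/2$.
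\end{rem}

The next example shows that \eqref{R} cannot be dropped from Theorem \ref{quad}(1). The feedback moves a fixed fraction of the energy of a mode of frequency $n$ into a mode of frequency $n^2$, where it is barely observed.

\begin{prop}\label{counter}
There are a generator $A$ of a contraction semigroup and a bounded $B$ satisfying \eqref{obs1} with $\theta=1/2$, such that under $p_0$
$$
\limsup_{t\to+\infty}t^{1/3}\|y(t)\|^2=+\infty
$$
for all $y_0$ in a dense subset of $D(A)$. Hence assertion {\rm(a)} fails.
\end{prop}

\begin{proof}
Let $H=\bigoplus_{n\ge3}\mathbb C^4$, $A=\bigoplus A_n$ and $B=\bigoplus B_n$, where
\begin{gather*}
A_n=\operatorname{diag}\bigl(i(n+1)-n^{-4},\ in-n^{-8},\ i(n^2+1)-n^{-4},\ in^2-n^{-8}\bigr),\\
B_n(a,u,b,v)=\bigl(n^{-2}a,\ n^{-2}u+a,\ n^{-2}b,\ n^{-4}v+b\bigr).
\end{gather*}
Then $\|B\|\le2$. Put $\|z\|_L=\|A^{-1}z\|$.

\medskip
{\it Step 1: observability.} For $Z=(a,u,b,v)$ we have $\langle B_nZ,Z\rangle=Q_n+a\bar u+b\bar v$, where
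$$
Q_n=n^{-2}\bigl(|a|^2+|u|^2+|b|^2\bigr)+n^{-4}|v|^2\ge|A_n^{-1}Z|^2 .
$$
Follow the free flow over $[0,2\pi]$. The term $Q_n$ keeps at least the fraction $e^{-4\pi/81}>5/6$ of its initial value. The term $a\bar u+b\bar v$ is multiplied by $e^{(i-\eta)t}$ with $\eta=n^{-4}+n^{-8}$, and the mean of this factor has modulus at most $\eta\le2n^{-4}$. Moreover, $2n^{-4}(|au|+|bv|)\le Q_n/n\le Q_n/3$. Summing over $n$, we get for $T=2\pi$
$$
\cO(z)\ge\re\int_0^{2\pi}\langle BS(t)z,S(t)z\rangle\,dt\ge2\pi\Bigl(\frac56-\frac13\Bigr)\sum_nQ_n\ge\pi\|z\|_L^2 .
$$

\medskip
{\it Step 2: a priori bounds.} Fix $\varepsilon>0$ and a vector $z$ with finitely many nonzero blocks. Let $\zeta_n$ have $n$-th block $(n^{-2},n^{-1},n^{-2},0)$ and all other blocks zero, so that $\|\zeta_n\|_K\le2$. For $n$ beyond the support of $z$, take $y_0=z+\varepsilon\zeta_n$. Below, $C$ and $c$ are positive constants that depend on $z$ and $\varepsilon$, but not on $n$ or $t$.

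By \eqref{energy}, $2\int_0^\infty|p|^2\le\|y_0\|^2$, so
\begin{equation}\label{crude}
\int_0^t|p|\le C\sqrt t .
\end{equation}
The blocks $Y_j$ of $y$ solve $Y_j'=(A_j+pB_j)Y_j$, and hence $|Y_j(t)|\le|Y_j(0)|\exp(-j^{-8}t+C\sqrt t)$. Write $p=-q-f$, with $q=\langle Y_n,B_nY_n\rangle$ and $f=\sum_{j\ne n}\langle Y_j,B_jY_j\rangle$. Only the blocks in the support of $z$ contribute to $f$, so $\int_0^\infty|f|\le C$. Since
$$
(|Y_n|^2)'\le2\re(p\bar q)\le2|f||q|\le4|f||Y_n|^2,
$$
Gronwall's lemma gives $|Y_n|\le C/n$, and thus $Q_n(Y_n)\le Cn^{-4}$, for all $t$.

Write $Y_n=(e^{int}a,\,e^{int}u,\,e^{in^2t}b,\,e^{in^2t}v)$. The functions $a$ and $b$ have the same equation and the same initial value, so $b=a$. We obtain
\begin{align*}
a'&=(i-n^{-4}+n^{-2}p)a, & u'&=pa+(n^{-2}p-n^{-8})u,\\
p&=-\bar a(u+v)-Q_n-f, & v'&=pa+(n^{-4}p-n^{-8})v .
\end{align*}
Thus $|a(t)|=\varepsilon n^{-2}\exp\bigl(-n^{-4}t+n^{-2}\re\int_0^tp\bigr)$, and \eqref{crude} gives
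\begin{equation}\label{a}
|a(t)|\le Cn^{-2}e^{-t/(2n^4)},\qquad\int_0^{n^4}|a|^2\ge c .
\end{equation}
In particular $\int_0^\infty|a|\le Cn^2$, and the formula for $p$ yields
\begin{equation}\label{fine}
\int_0^t|p|\le C(n+n^{-4}t).
\end{equation}

\medskip
{\it Step 3: transfer of energy.} The function $D=u-v-\varepsilon/n$ vanishes at $0$, and $|D'|\le Cn^{-1}(n^{-2}|p|+n^{-8})$. By \eqref{fine}, $|D(t)|\le C(n^{-2}+n^{-7}t)$. The function $X=2v+\varepsilon/n=u+v-D$ satisfies $X(0)=\varepsilon/n$ and
$$
X'=-2|a|^2X+2\rho,\qquad\rho=-|a|^2D-(Q_n+f)a+(n^{-4}p-n^{-8})v .
$$
By \eqref{a} and \eqref{fine}, the three terms of $\rho$ have $L^1(0,n^7)$ norms at most
$$
C(n^{-2}+n^{-3}),\qquad C(n^{-4}n^2+n^{-2}),\qquad C(n^{-4}n^3+n^{-8}n^7)\,n^{-1}.
$$
All three are $O(n^{-2})$. Hence
$$
X(n^7)=\frac\varepsilon n\exp\Bigl(-2\int_0^{n^7}|a|^2\Bigr)+O(n^{-2}).
$$
As $2v=X-\varepsilon/n$, the lower bound in \eqref{a} gives $|v(n^7)|\ge c/n$ for large $n$. At $t=n^7$ we therefore have $t^{1/3}\|y(t)\|^2\ge c\,n^{1/3}$.

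\medskip
{\it Step 4: conclusion.} Let $U_N$ be the set of $y_0\in D(A)$ such that $t^{1/3}\|y(t)\|^2>N$ for some $t$. It is open in $D(A)$ by continuous dependence. It is dense by Step 3, since the vectors $z$ are dense in $D(A)$ and $\|\varepsilon\zeta_n\|_K\le2\varepsilon$. By Baire's theorem, $\bigcap_{N\ge1}U_N$ is dense. For $y_0$ in this set, $t^{1/3}\|y(t)\|^2$ is unbounded, although it is bounded on bounded intervals.
\end{proof}

\section{Some applications}

We review the three examples of \cite[Section 3]{AO}. Let $\Omega$ be a bounded domain of class $C^2$, impose Dirichlet conditions, and let $0\le d\in L^\infty(\Omega)$. In each example $A$ is skew-adjoint and $B$ multiplies one $L^2$ component of the state by $d$. So $B=B^*\ge0$, and \eqref{R} holds for every $y_0\in D(A)$. The observability inequalities depend on $d$ and $\Omega$, and we take them as hypotheses; see \cite{AO} for references.

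\subsection{Polynomial decay for coupled wave equations}

Consider
$$
u_{tt}-\Delta u+\kappa v=p(t)\,d(x)u_t,\qquad v_{tt}-\Delta v+\kappa u=0,
$$
where $\kappa$ is real and $|\kappa|$ is less than the first Dirichlet eigenvalue. The state space $(H_0^1\times L^2)^2$ carries the energy norm, including the term $2\kappa\re\int_\Omega u\bar v$. Take $\|z\|_K=\|Az\|$, $\|z\|_L=\|A^{-1}z\|$ and $\theta=1/2$, so that $L=(L^2\times H^{-1})^2$. If \eqref{obs1} holds, then for $y_0\in D(A)$
$$
E(t)=O(t^{-1/3})\ \text{ under }p_0,\qquad E(t)\le Ct^{-1/2}\|y_0\|_{D(A)}^2\ \text{ under }p_2 .
$$
The first rate is that of \cite{AO}. The rate $t^{-1}$ given there for $p_2$ rests on assertion (c), and we do not recover it.

\subsection{Logarithmic decay for the wave and Schr\"odinger equations}

Consider
$$
u_{tt}-\Delta u=p(t)\,d(x)u_t\ \text{ in }H_0^1\times L^2,\qquad\text{or}\qquad u_t-i\Delta u=p(t)\,d(x)u\ \text{ in }L^2 .
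$$
Suppose that \eqref{obs2} holds with $K=D(A)$ and $\cH(x)=e^{-c/\sqrt x}$. We may enlarge $c$ so that $c\ge1$, and then $\cH(x)^2/x$ increases on $(0,1)$. Since $x\ge e^{-2/\sqrt x}$, the second assertions of both theorems give $e^{-(2c+2)/\sqrt x}=O(1/t)$ for $x=E(t)/R^2$, uniformly in $y_0$ in the case of $p_2$. Hence, for $y_0\in D(A)$,
$$
E(t)=O\bigl((\ln t)^{-2}\bigr)\ \text{ under }p_0,\qquad E(t)\le\frac{C\|y_0\|_{D(A)}^2}{(\ln(1+t))^2}\ \text{ under }p_2 .
$$
Both rates agree with those stated in \cite{AO}.

\end{document}
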